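# Vertex certificates for scenario polytopes: linear chance constraints with log-concave data are convex up to second order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability $V(x)$ that a decision $x$ violates an uncertain affine constraint. The coefficients may follow any log-concave law, or more generally any $(-1)$-concave law, and no symmetry is assumed. We prove that, in every dimension, the convex hull of $\{V\le\epsilon-\epsilon^2\}$ lies in $\{V\le\epsilon\}$ whenever $\epsilon<1/2$. The vertices of a polytope therefore determine its worst violation probability up to a second-order term, and such a term is unavoidable. For polytopes formed by sampled constraints, we show that the worst violation occurs exactly at a vertex with probability tending to one. This answers a question of Pantazis, Fele and Margellos (2020) for these laws. With the same second-order slack, chance-constrained games have equilibria, and log-concave chance-constrained programs can be solved globally from samples in polynomial time. Examples delimit the assumptions, and an electric vehicle (EV) charging game illustrates the bounds.

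**Keywords:** Scenario approach, Chance constraints, Log-concave distributions, Nash equilibria, Feasibility guarantees

## 1. Introduction

Agents that share an uncertain resource are often required to keep the probability of overloading it below a given level. If the outcome of their interaction cannot be predicted, for instance because the game has many Nash equilibria (NE), the requirement must be verified over a whole set of decisions. The set is typically a polytope, and it would be convenient to inspect only its vertices.

Pantazis, Fele and Margellos (2020) used the scenario approach to bound the worst violation probability over a sampled polytope in $\mathbb R^d$. Following Grammatico et al. (2016), they also showed that this quantity is at most $d+1$ times the worst violation probability of a vertex. In their simulations the maximum occurred at a vertex, and they asked for which programs this happens. Later work certifies solution sets and neighbourhoods of equilibria (Fabiani et al., 2022; Pantazis et al., 2024) and gives sharp distribution-free risk bounds (Calafiore, 2026). To our knowledge, the vertex question has remained open.

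The maximum occurs at a vertex of every polytope exactly when the sets $\{V\le\epsilon\}$ are convex. Convexity is known for log-concave right-hand sides (Prékopa, 1973). With random coefficients and $\epsilon<1/2$, it is known for Gaussian laws (Kataoka, 1963) and for *centrally symmetric* log-concave laws (Lagoa et al., 2005). The latter result rests on a theorem of Meyer and Reisner (1991), which Bobkov (2010) extended to heavier tails. Results on convexity for small $\epsilon$ use independence or elliptical symmetry (Henrion and Strugarek, 2008; van Ackooij and Malick, 2019).

Without symmetry, convexity can fail at arbitrarily small levels, already for the uniform law on a triangle (see Nagy et al., 2019). The best general substitute we know comes from the inequality of Grünbaum (1960), which replaces the factor $d+1$ by $e$ for log-concave laws. This is also the worst-case loss, for such laws, of the conditional value-at-risk approximation discussed by Nemirovski and Shapiro (2006).

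We show that the loss in fact vanishes to first order. Our contributions are as follows.

1. We prove the sharp implication $\nabla V(x)^T(y-x)\ge0\Rightarrow V(y)\ge V(x)(1-V(x))$. It replaces the factors $d+1$ and $e$ by $1+O(\epsilon)$, uniformly in the dimension and the law (Theorem 1).
2. For a polytope formed by $N$ sampled constraints, we prove that the worst violation is attained at a vertex with probability at least $1-N^{-c}$, where $c>0$ depends only on $d$ (Theorem 2).
3. With a slack of about $\epsilon^2$ in the risk level, we obtain existence of equilibria, global optimality of stationary points and a polynomial-time algorithm (Corollaries 1 and 2).

Section 2 describes the setting and Section 3 contains the main results. Section 4 examines their sharpness and returns to EV charging. Section 5 concludes, and auxiliary facts are collected in the Appendix.

## 2. Multi-agent games with uncertain affine constraints

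### 2.1 Game and scenario polytope

There are $M$ agents. Their joint decision $x=(x^1,\dots,x^M)$ lies in a compact polytope $X=\prod_mX^m\subset\mathbb R^d$. The cost $J_m$ of agent $m$ is continuous on $X$ and convex in $x^m$. The uncertain constraints are
$$g_l(x,\delta)=a_l(\delta)^Tx-b_l(\delta)\le0,\qquad l=1,\dots,L,$$
where $a_l,b_l$ are affine functions of a random vector $\delta\in\mathbb R^k$ with law $\mathbb P$.

**Assumption 1.** The vector $\delta$ has a density $f$ such that $f^{-1/(k+1)}:\mathbb R^k\to(0,\infty]$ is convex.

These are the $(-1)$-concave laws of Borell (1975). They include all log-concave densities, and Student laws with at least one degree of freedom.

For levels $\epsilon=(\epsilon_l)$, define
$$V_l(x)=\mathbb P\{g_l(x,\delta)>0\},\qquad C(\epsilon)=\{x\in X:V_l(x)\le\epsilon_l\text{ for all }l\}.$$
We omit $l$ when a single constraint is considered.

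**Definition 1.** For a polytope $\Pi$, let $\mathbb V(\Pi)=\sup_{x\in\Pi}V(x)$, and let $V_{\rm vert}(\Pi)$ be the largest value of $V$ at a vertex of $\Pi$.

Independent scenarios $\delta_1,\dots,\delta_N$ with law $\mathbb P$ define
$$\Pi_N=\{x\in X:g(x,\delta_i)\le0,\ i=1,\dots,N\}.$$
All NE of the game with these sampled constraints lie in $\Pi_N$, so $\mathbb V(\Pi_N)$ bounds their violation probabilities simultaneously.

### 2.2 An EV charging game

Suppose that vehicle $m$ stores energy $x^m_t$ in time slot $t$, and in doing so draws $\delta^m_tx^m_t$ from the grid. With background demand $\delta^0_t$ and transformer capacity $\bar P$, each slot gives a constraint
$$\delta^0_t+\sum_{m=1}^M\delta^m_tx^m_t\le\bar P.\tag{1}$$
Losses and demand are naturally modelled by skewed laws. Independent shifted gamma, beta or Weibull variables with shape parameters at least one satisfy Assumption 1, but are generally not covered by the convexity results above.

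## 3. Vertex guarantees for feasibility regions

### 3.1 Arbitrary polytopes

We write $|\cdot|$ for volume and $\|\cdot\|$ for the Euclidean norm.

**Definition 2.** The depth $D(z)$ of $z\in\mathbb R^k$ is the infimum of $\mathbb P(H)$ over the closed halfspaces $H$ containing $z$.

Since $g(y,\cdot)$ is affine,
$$g(y,z)>0\quad\Longrightarrow\quad V(y)\ge D(z).\tag{2}$$
Hyperplanes have probability zero, so the conclusion also holds if $g(y,z)=0$ and $g(y,\cdot)\not\equiv0$.

Our first lemma is due to Ball (1988) for log-concave densities and to Bobkov (2010) in general. We include a proof for completeness.

**Lemma 1.** Under Assumption 1 there is a convex body $K\subset\mathbb R^k$ of volume one such that $\mathbb P(\Gamma)=|K\cap\Gamma|$ for every Borel cone $\Gamma$ with apex $0$. If $0$ is interior to $\{f>0\}$, then $0$ is interior to $K$, and the radial function of $K$ satisfies
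$$r_K(w)^k=k\int_0^\infty r^{k-1}f(rw)\,dr,\qquad\|w\|=1.\tag{3}$$

*Proof.* Put $\varphi=f^{-1/(k+1)}$. For $w\ne0$, the substitution $r=1/\tau$ gives
$$I(w):=\int_0^\infty r^{k-1}f(rw)\,dr=\int_0^\infty\big(\tau\varphi(w/\tau)\big)^{-(k+1)}d\tau.$$
The function $\tau\varphi(w/\tau)$ is jointly convex for $\tau>0$. By fact (F1) of the Appendix, the positively homogeneous function $G=(kI)^{-1/k}$, with $G(0)=0$, is convex. Let $K$ be the closure of $\{G\le1\}$, which is bounded by (F2). Polar coordinates give the identity for cones. If $0$ is interior to $\{f>0\}$, then $G$ is finite and continuous, which gives the last assertion. ∎

**Lemma 2.** Let $Q$ be a planar convex body of area one. Suppose that a chord through its interior divides it into areas $\theta$ and $1-\theta$. Then every halfplane whose boundary passes through the midpoint of the chord contains area at least $\theta(1-\theta)$ of $Q$.

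*Proof.* This is clear if the boundary contains the chord. Otherwise, choose area-preserving affine coordinates $(s,t)$ in which the chord joins $(-1,0)$ to $(1,0)$ and the halfplane is $\{s\ge0\}$. Let $Q$ meet the $t$-axis in $[-w,u]$, where $u,w>0$.

Let $A$ and $B$ be the areas of $Q$ in the upper right and lower right quadrants. Let $A'$ and $B'$ be its areas in the upper left and lower left quadrants. By convexity, $A\ge u/2$ and $B\ge w/2$.

If $(s,t)\in Q$ and $s<0$, the segment from this point to $(1,0)$ crosses the $t$-axis within $Q$. Hence
$$-w(1-s)\le t\le u(1-s).$$
A supporting line at $(-1,0)$ gives $Q\subseteq\{s\ge-1-\kappa t\}$ for some $\kappa\in\mathbb R$. Thus the region
$$\{t\ge0,\ -1-\kappa t\le s\le1-t/u\}$$
contains both the upper left part of $Q$ and the triangle with vertices $(0,0),(1,0),(0,u)$. If $1/u>\kappa$, this region has area $2/(1/u-\kappa)$. Arguing likewise below the axis, we obtain
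$$\frac{1/u-\kappa}{2}\le\frac1{A'+u/2},\qquad\frac{1/w+\kappa}{2}\le\frac1{B'+w/2}.$$
Each inequality is trivially true when its left side is nonpositive.

Write $\Lambda(p,q)=pq/(p+q)$. Adding the inequalities and using $1/u+1/w\ge4/(u+w)$ gives
$$\Lambda(A'+u/2,\,B'+w/2)\le(u+w)/2.$$
Both partial derivatives of $\Lambda$ lie in $[0,1]$. Therefore
$$\theta(1-\theta)=\Lambda(A'+A,\,B'+B)\le\frac{u+w}2+\Big(A-\frac u2\Big)+\Big(B-\frac w2\Big)=A+B.\qquad∎$$

The two lemmas combine into a statement that holds in any dimension.

**Proposition 1.** Let Assumption 1 hold, and let a hyperplane $E$ have probability $\theta\in(0,1)$ on one side. Then the barycentre $z$ of the restriction of $f$ to $E$ satisfies $D(z)\ge\theta(1-\theta)$.

*Proof.* The barycentre exists by (F2). It is interior to the convex set $\{f>0\}$, because $E$ meets the interior of that set. Write $E=\{T=0\}$ with $T$ affine. It suffices to consider halfspaces $\{S\ge0\}$ with $S$ affine and $S(z)=0$. If $S$ is a multiple of $T$, the claim is immediate.

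Otherwise $(S,T)$ has a density $h$ on $\mathbb R^2$, obtained by integrating $f$ over fibres of dimension $k-2$. By (F1), $h^{-1/3}$ is convex. The origin is interior to $\{h>0\}$, and $S(z)=0$ says that
$$\int_0^\infty r\,h(r,0)\,dr=\int_0^\infty r\,h(-r,0)\,dr.$$
Apply Lemma 1 to $h$. By (3), the origin is the midpoint of the horizontal chord of the resulting body. Halfplanes through the origin are cones, so their probabilities equal the areas they cut from this body. Lemma 2 finishes the proof. ∎

We can now state the first main result.

**Theorem 1.** Let Assumption 1 hold.

(a) If $0<V(x)<1$, then $V$ is differentiable at $x$, and for every $y$ with $g(y,\cdot)\not\equiv0$,
$$\nabla V(x)^T(y-x)\ge0\quad\Longrightarrow\quad V(y)\ge V(x)\big(1-V(x)\big).\tag{4}$$

(b) Every polytope $\Pi$ satisfies $\mathbb V(\Pi)(1-\mathbb V(\Pi))\le V_{\rm vert}(\Pi)$. If $v=V_{\rm vert}(\Pi)<1/4$, then
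$$v\le\mathbb V(\Pi)\le\frac{1-\sqrt{1-4v}}2=v+v^2+O(v^3).\tag{5}$$

In particular, for $0<\epsilon<1/2$,
$$\operatorname{conv}\{V\le\epsilon-\epsilon^2\}\subseteq\{V\le\epsilon\}.\tag{6}$$

*Proof.* (a) Let $z$ be the barycentre of $f$ on $\{g(x,\cdot)=0\}$. By (F3), $\nabla V(x)^T(y-x)$ is a positive multiple of $g(y,z)$. Apply (2) and Proposition 1.

(b) Let $x\in\Pi$ and $0<\theta<V(x)$. If $g(x,\cdot)$ is not constant, choose $\tau>0$ with $\mathbb P\{g(x,\delta)>\tau\}=\theta$, and put $E=\{g(x,\cdot)=\tau\}$. If it is constant, and hence positive, let $E$ be any hyperplane with probability $\theta$ on one side.

In both cases the barycentre $z$ of $f$ on $E$ satisfies $g(x,z)>0$. Since $g(\cdot,z)$ is affine, some vertex $y$ has $g(y,z)>0$. By (2) and Proposition 1,
$$\theta(1-\theta)\le V_{\rm vert}(\Pi)\qquad\text{for all }0<\theta<\mathbb V(\Pi).$$
Letting $\theta\uparrow\mathbb V(\Pi)$ gives the first claim. If $v<1/4$, the inequality fails for $\theta$ just above the smaller root of $\theta(1-\theta)=v$, which gives (5). Applying (5) to convex hulls of finitely many points gives (6). ∎

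For example, Grammatico et al. (2016) certify the convex hull of $n$ scenario solutions at level $\epsilon$ by certifying each solution at level $\epsilon/\min\{n,d+1\}$. In the present setting, level $\epsilon-\epsilon^2$ is enough.

### 3.2 Sampled polytopes

The second-order term in (5) cannot be removed for arbitrary polytopes (Section 4.1). A sampled polytope, however, is unlikely to be one for which it is needed.

**Assumption 2.** We have $\delta=(a,b)\in\mathbb R^{d+1}$ and $g(x,\delta)=a^Tx-b$. The set $\{x\in X:V(x)=0\}$ is nonempty and lies in the interior of $X$.

Thus the robust problem is feasible, and for large $N$ the polytope is shaped by the scenarios alone.

**Theorem 2.** For each $d$ there is $c>0$ such that, under Assumptions 1 and 2 and for all sufficiently large $N$,
$$\mathbb P^N\{\mathbb V(\Pi_N)=V_{\rm vert}(\Pi_N)\}\ge1-N^{-c}.$$

*Proof.* A constraint depends only on the direction of $\delta$. By Lemma 1, we may therefore take $\delta$ uniform on a convex body $K\subset\mathbb R^k$ of volume one, where $k=d+1$. Translate the decision variable so that $0\in X$ and $V(0)=0$. Then $b\ge0$ on $K$.

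Put $K_x=\{\delta\in K:a^Tx>b\}$. The function $V(x)=|K_x|$ is continuous, and $K_x\subseteq K_{\lambda x}$ for $\lambda\ge1$. This monotonicity settles the case $d=1$, so let $d\ge2$. All constants below depend only on $d$.

*Step 1: all feasible points have small risk.* Let $\bar t=C_0\ln N/N$. For a suitable $C_0$, fact (F4) gives $\mathbb V(\Pi_N)\le\bar t$ with probability at least $1-1/N$. Take $N$ so large that $\min_{\partial X}V>3\bar t$. On this event, $\Pi_N\subset\operatorname{int}X$, and almost surely each vertex lies on exactly $d$ sampled hyperplanes.

We also note that if a halfspace through $0$ cuts volume at most $3\bar t$ from $K$, then it has the form $\{a^Tx>b\}$ with $x\in\operatorname{int}X$. Indeed, every other such halfspace contains, up to a null set, some $K_y$ with $y\in\partial X$.

*Step 2: failure produces a flat vertex.* Consider $d$ scenarios whose hyperplanes meet at a point $y$ with $0<V(y)\le\bar t$. Call $y$ *flat* if $V\ge(1-\bar t)V(y)$ on the whole line defined by some $d-1$ of these hyperplanes.

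On the event of Step 1, suppose that no vertex maximizes $V$ over $\Pi_N$. A maximizer then lies in the relative interior of a face $F$ of positive dimension, and the gradient there is orthogonal to $F$. By (4),
$$V\ge(1-\bar t)\,\mathbb V(\Pi_N)>0\qquad\text{on the affine hull of }F.$$
Hence any vertex $y$ of $F$ is flat and satisfies
$$V(y)\ge(1-\bar t)\,\mathbb V(\Pi_N).\tag{7}$$

*Step 3: a given vertex is rarely flat.* Condition $d$ independent scenarios on their intersection point $y$, where $0<V(y)\le\bar t$. Put $T=g(y,\cdot)$, $E=\{T=0\}$ and $K'=K\cap E$. By (F5), their conditional law is that of $d$ independent uniform points of $K'$, reweighted by $|\det(\delta_1,\dots,\delta_d)|$.

Choose linear coordinates on $E$ in which a uniform point $\xi$ of $K'$ has $\mathbb E\,\xi\xi^T=I$, and put $z=\mathbb E\,\xi$. The linear function $b$ is nonnegative on $K'$, and it is not identically zero there because $y\ne0$. A nonnegative log-concave variable satisfies $\mathbb E\,b^2\le2(\mathbb E\,b)^2$. It follows that $\|z\|^2\ge1/2$.

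Suppose that the line defined by $\delta_1,\dots,\delta_{d-1}$ witnesses flatness. Define $\nu$ by
$$\nu^Tw=\det(\delta_1,\dots,\delta_{d-1},w),\qquad w\in E,$$
and extend this to a linear function $S$ on $\mathbb R^k$. Let $Q$ be the body given by Lemma 1 for the law of $(S(\delta),T(\delta))$, with $\delta$ uniform on $K$. The origin is interior to $Q$, since $S$ and $T$ vanish at $\delta_1$, which is almost surely interior to $K$.

By (3), the imbalance in Lemma 3 of the Appendix is
$$\Delta=\frac{|\mathbb E\,\nu^T\xi|}{\mathbb E\,|\nu^T\xi|}\ge\frac{|\nu^Tz|}{\|\nu\|}.$$
That lemma gives a nonzero linear combination of $S$ and $T$ that is positive with probability at most $(1-\Delta^2/64)V(y)$. By Step 1, this combination is a positive multiple of some $g(x,\cdot)$. It vanishes at $\delta_1,\dots,\delta_{d-1}$, so $x$ lies on the witnessing line. Flatness therefore forces
$$|\nu^Tz|\le\eta\|\nu\|,\qquad\eta:=8\sqrt{\bar t}.\tag{8}$$

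Under the unweighted law, multilinearity of the determinant gives
$$\mathbb E\|\nu\|^2=\mathbb E\det{}^2=d!,\qquad\mathbb E(\nu^Tz)^2=(d-1)!\,\|z\|^2.$$
By Markov's inequality and (F6), the unweighted probability of (8) is at most
$$\Pr\{\|\nu\|>\eta^{-1/2}\}+\Pr\{|\nu^Tz|\le\eta^{1/2}\}\le C\eta^{1/(2d-2)}.$$
Fact (F6) also bounds $\mathbb E|\det|$ below by a positive constant. Now use Cauchy–Schwarz to restore the weight, and sum over the $d$ possible lines. For some $c_1>0$ and all large $N$, the conditional probability that $y$ is flat is at most $N^{-2c_1}$, uniformly in $y$.

*Step 4: only few vertices compete for the maximum.* Let $Z(t)$ be the expected number of vertices with $t<V\le\bar t$, so that
$$Z(t)=\binom Nd\,\mathbb E\big[(1-V(y))^{N-d};\ t<V(y)\le\bar t\,\big].$$
Put $t_0=\inf\{t\ge0:Z(t)\le N^{c_1}\}$. By right continuity, $Z(t_0)\le N^{c_1}$. By Step 3, the probability that some flat vertex has $V>t_0$ is at most $N^{-c_1}$. If $t_0=0$, the proof is complete. Otherwise, by (7) and $\bar t^{\,2}=o(1/N)$, it suffices to show that
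$$\mathbb V(\Pi_N)\ge t_0+1/N\tag{9}$$
fails with polynomially small probability.

Choose $t_1\in(0,t_0)$ with $t_1>t_0-1/N$. Then $Z(t_1)>N^{c_1}$. Cover $(t_1,\bar t]$ by at most $2C_0\ln N$ intervals $(u,u+1/N]$ with $t_1\le u\le\bar t$. For one of these intervals,
$$N^d\pi\,(1-u)^{N-d}\ge\frac{N^{c_1}}{2C_0\ln N},\tag{10}$$
where $\pi$ is the probability that the intersection point $y$ of $d$ scenarios has $V(y)\in(u,u+1/N]$.

Put $u'=u+2/N$ and $\gamma=N^{-c_1/(2kd)}$. In the spirit of the cap coverings of Bárány and Larman (1988), choose a maximal family $x_1,\dots,x_R\in X$ such that
$$V(x_j)=u',\qquad|K_{x_i}\cap K_{x_j}|\le\gamma/N\quad(i\ne j).$$
The family is finite by compactness.

For any $d$-tuple counted by $\pi$, there is $\lambda>1$ with $V(\lambda y)=u'$. Almost surely, all $d$ scenarios belong to $K_{\lambda y}$. By maximality, $K_{\lambda y}$ shares at least a fraction $\rho=\gamma/(Nu')$ of its volume with some $K_{x_j}$. Lemma 4 of the Appendix then gives
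$$\pi\le R\big((3k^2/\rho)^ku'\big)^d.$$
Let $p=(1-u')^N$. For large $N$ we have $p\ge e^{-3}(1-u)^{N-d}$ and $Nu'\le2C_0\ln N$. Substitution in (10) yields
$$Rp\ge N^{c_1}\gamma^{kd}/(\ln N)^{O(1)}\ge N^{c_1/3}.$$

Each $x_j$ belongs to $\Pi_N$ with probability $p$. Two distinct members of the family both belong to it with probability at most
$$(1-2u'+\gamma/N)^N\le p^2e^{2\gamma}.$$
By Chebyshev's inequality, the probability that none belongs to $\Pi_N$ is at most $(Rp)^{-1}+e^{2\gamma}-1$. Outside this event, $\mathbb V(\Pi_N)\ge u'>t_0+1/N$. This proves (9). ∎

### 3.3 Equilibria and global optimization

Fix levels $\epsilon_l\in(0,1/2)$ and put $\epsilon_l^-=\epsilon_l-\epsilon_l^2$. For differentiable costs, call $x\in C(\epsilon)$ *stationary* if each agent $m$ has multipliers $\lambda^m_l\ge0$ such that
$$\Big(\nabla_{x^m}J_m(x)+\sum_{l:V_l(x)=\epsilon_l}\lambda^m_l\nabla_{x^m}V_l(x)\Big)^T(y^m-x^m)\ge0\quad\text{for all }y^m\in X^m.$$

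**Corollary 1.** Let Assumption 1 hold.

(a) If $C(\epsilon^-)\ne\emptyset$, there is $x\in C(\epsilon)$ from which no agent gains by a unilateral move into $C(\epsilon^-)$.

(b) From a stationary point, no agent gains by a unilateral move to a point $y\in X$ with $V_l(y)<\epsilon^-_l$ for all $l$.

*Proof.* (a) Each $V_l$ is lower semicontinuous by Fatou's lemma. Hence $\operatorname{conv}C(\epsilon^-)$ is compact, and by (6) it lies in $C(\epsilon)$. The game with this shared convex constraint set has an equilibrium by Theorem 1 of Rosen (1965).

(b) By (F3), (2) and Proposition 1, every active constraint satisfies $\nabla V_l(x)^T(y-x)\le0$. Stationarity gives $\nabla_{x^m}J_m(x)^T(y^m-x^m)\ge0$, and convexity in $x^m$ gives $J_m(y)\ge J_m(x)$. ∎

For $M=1$, part (b) says that every stationary point at level $\epsilon$ is at least as good as every decision with risk below $\epsilon-\epsilon^2$. Essentially the same guarantee can be reached efficiently from samples.

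**Corollary 2.** Let $\delta$ have a log-concave density, accessible through independent samples. Let $J$ be convex, with an oracle for its values and subgradients on $X$. Fix $\beta,\gamma\in(0,1)$ and $0<\eta<\min_l\epsilon_l/4$, and put
$$Y=\{y\in X:V_l(y)<\epsilon^-_l-5\eta\text{ for all }l\}.$$
Suppose that $\operatorname{conv}Y$ contains a ball of radius $r$ and that $X$ lies in a known ball of radius $R$. Then an algorithm returns, with probability at least $1-\beta$, a point $x\in C(\epsilon)$ with
$$J(x)\le\inf_YJ+\gamma\big(\max_XJ-\min_XJ\big).$$
The number of samples, oracle calls and real arithmetic operations is polynomial in $d$, $k$, $L$, $1/\eta$, $\ln(R/(r\gamma\beta))$ and the number of inequalities defining $X$.

*Proof.* We first construct a test for one constraint at a point $x$. Put $T=g(x,\cdot)$ and suppose that $T$ is not constant.

From one batch of samples, compute the empirical upper quantiles $\tau_1$ and $\tau_2$ of $T$ at levels $\epsilon-3\eta$ and $\epsilon-\eta$. With $O(\eta^{-2}\ln(2/\beta'))$ samples, their true tail probabilities are within $\eta/2$ of these levels, except with probability $\beta'$. If $\tau_2\le0$, accept $x$; in this case $V(x)\le\epsilon$.

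Otherwise consider the slab $B=\{\tau_2<T\le\tau_1\}$, which has probability at least $\eta$. Its conditional mean $\bar z$ is an average of barycentres of sections. Each of these has depth at least $\epsilon^--4\eta$ by Proposition 1. A closed halfspace containing $\bar z$ contains one of them, so $D(\bar z)\ge\epsilon^--4\eta$.

Let $\hat z$ be the average of those samples of a second batch that fall in $B$. For the analysis, use coordinates in which $\delta$ has mean zero and identity covariance. Conditionally on $B$, each coordinate is log-concave with variance at most $1/\eta$, and is therefore subexponential with scale $O(\eta^{-1/2})$. By the Chernoff and Bernstein inequalities, a batch of size $O(k\eta^{-4}\ln(2k/\beta'))$ gives $\|\hat z-\bar z\|\le\eta$, except with probability $\beta'$.

A log-concave variable of unit variance has density at most one (Lovász and Vempala, 2007). Hence $D$ is 1-Lipschitz in these coordinates, and $D(\hat z)\ge\epsilon^--5\eta$. By (2), the inequality $g(\cdot,\hat z)\le0$ holds on $\operatorname{conv}Y$. It fails at $x$, since $\hat z\in B$.

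If $T$ is constant, accept when $T\le0$. When $T>0$, construct $\hat z$ from the slab of any nonzero linear function instead. The same two properties hold.

Now run the ellipsoid method, testing each centre with fresh samples. Cut by a violated inequality of $X$, or by $g_l(\cdot,\hat z)\le0$ if a test rejects. If all tests accept, record the centre and cut by a subgradient of $J$.

After $O(d^2\ln(2R/(r\gamma)))$ steps, the ellipsoid has smaller volume than $(1-\gamma)y+\gamma\operatorname{conv}Y$, for every $y\in Y$. Some point of this set has therefore been removed, necessarily by a cost cut. The best recorded centre thus satisfies the cost bound. A union bound over all tests determines $\beta'$. ∎

## 4. Examples

### 4.1 Limits of the vertex bounds

*Inequality (4) is sharp at every level.* For $|\kappa|<1$, let $\delta=(s,t)$ be uniform on the triangle
$$\{|t|\le1-s,\ s\ge-1-\kappa t\},$$
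whose area is $4/(1-\kappa^2)$. For $g(x,\delta)=(1-x)t+xs$, we have $V'(0)=0$, $V(0)=(1+\kappa)/2$ and $V(1)=(1-\kappa^2)/4$. Thus $V(1)=V(0)(1-V(0))$.

*A second-order term is needed in (5).* Let $E_0,\dots,E_n$ be independent standard exponential variables, and let $\bar E$ be the mean of $E_1,\dots,E_n$. For $\alpha\in(0,1)$ and $x$ in the standard simplex, put
$$g=\alpha-E_0+\frac{\alpha}{1-\alpha}\Big(\sum_{j=1}^nx_jE_j-\bar E\Big).$$
At the centre, $V=1-e^{-\alpha}$. As $n\to\infty$, the value at each vertex tends to
$$v=\Pr\Big\{E_1>\alpha+\frac{1-\alpha}{\alpha}E_0\Big\}=\alpha e^{-\alpha}.$$
Hence no dimension-free bound for log-concave laws can be smaller than $1-e^{-\alpha}=v+v^2/2+O(v^3)$.

*The exponent in Assumption 1 is the exact threshold.* Fix $\alpha\in(0,1)$, and let $\delta=(E_1,E_2)/W$, where $W$ is an independent gamma variable of shape $\alpha$ and unit scale. The density is proportional to $(1+\delta_1+\delta_2)^{-(2+\alpha)}$ on the positive quadrant, so $f^{-1/(k+\alpha)}$ is convex. For $g=x\delta_1+(1-x)\delta_2-b$ and $x\in[0,1]$,
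$$V(x)\sim\frac{\mathbb E\,(xE_1+(1-x)E_2)^\alpha}{\Gamma(1+\alpha)\,b^\alpha}\qquad(b\to\infty).$$
Thus $V(0)=V(1)\to0$, while $V(1/2)/V(0)\to(1+\alpha)2^{-\alpha}>1$. The vertices no longer give the right answer even to first order.

*Constraints must be treated row by row.* On the standard simplex with $d+1$ vertices, impose $x_j\delta_j\le0$ jointly for all $j$. Let the $\delta_j$ be independent Gaussians with $\mathbb P\{\delta_j>0\}=v$. The joint violation probability is $v$ at each vertex and $1-(1-v)^{d+1}$ at the centre. The factor $d+1$ is therefore optimal for joint constraints.

### 4.2 The charging game revisited

With $M=10$ vehicles, each constraint (1) involves ten decision variables, so the distribution-free factor is 11. Suppose that the coefficients are log-concave, and that every vertex of a polytope of schedules overloads a given slot with probability at most $v$. The table gives the resulting bounds for all schedules in the polytope, including any NE. The last column is the limit on dimension-free bounds from Section 4.1.

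| $v$ | Factor 11 | Factor $e$ | Theorem 1 | Lower limit |
|---|---|---|---|---|
| 1% | 11% | 2.718% | 1.010% | 1.005% |
| 5% | 55% | 13.59% | 5.279% | 5.134% |
| 10% | 100% | 27.18% | 11.27% | 10.58% |

Corollary 1 also applies. If some schedule has overload risk at most 0.99% in every slot, then there is a schedule with risk at most 1% in every slot from which no vehicle gains by a change respecting the 0.99% limit.

## 5. Concluding remarks

For log-concave and $(-1)$-concave laws, a linear chance constraint departs from convexity only at second order in the risk level. The vertices of any polytope determine its worst violation probability to that accuracy, and the vertices of a large sampled polytope determine it exactly with high probability.

Two questions are left open. Although (4) is sharp, we have located the optimal coefficient of $v^2$ in (5) only between $1/2$ and $1$. We conjecture that the exponential example is extremal. Also, the exponent in Theorem 2 has not been optimized, and that theorem does not cover deterministic constraints that remain active as $N$ grows.

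## 6. Appendix

We use the following standard facts.

**(F1)** (Borell, 1975; Brascamp and Lieb, 1976.) If $\psi:\mathbb R^n\times\mathbb R^m\to(0,\infty]$ is convex and $q>m$, then $w\mapsto\big(\int\psi(w,\tau)^{-q}d\tau\big)^{-1/(q-m)}$ is convex.

**(F2)** Under Assumption 1, $f(\delta)\le C(1+\|\delta\|)^{-k-1}$ for some $C$. Indeed, the sublevel sets of $\varphi=f^{-1/(k+1)}$ are convex with finite volume, so $\varphi$ grows at least linearly. If $\inf\varphi=0$, its closure vanishes at some $z$. Then $f\ge c\|\delta-z\|^{-k-1}$ on a truncated open cone with apex $z$, contradicting integrability.

**(F3)** Under Assumption 1, if $0<V(x)<1$, then $V$ is differentiable at $x$ and
$$\nabla V(x)^T(y-x)=\frac1{\|\nabla_\delta g(x,\cdot)\|}\int_{\{g(x,\cdot)=0\}}g(y,\delta)f(\delta)\,d\sigma(\delta),$$
where $\sigma$ is surface measure. To verify this classical formula, write the nearby boundary hyperplanes as graphs over $\{g(x,\cdot)=0\}$ and differentiate under the integral. The density is continuous at $\sigma$-almost every point of that hyperplane, and (F2) supplies an integrable majorant.

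**(F4)** (Blumer et al., 1989.) For each $k$ there is $C_0$ such that, for any law on $\mathbb R^k$ and $N\ge2$, with probability at least $1-1/N$ every halfspace of probability greater than $C_0\ln N/N$ contains one of $N$ independent samples.

**(F5)** (Linear Blaschke–Petkantschin formula; Schneider and Weil, 2008.) Lebesgue measure on $(\mathbb R^{d+1})^d$ equals, up to a constant,
$$|\det{}_E(\delta_1,\dots,\delta_d)|\,d_E\delta_1\cdots d_E\delta_d\,dE.$$
Here $dE$ is the invariant measure on hyperplanes through $0$, and $d_E$ is Lebesgue measure on $E$.

**(F6)** (Carbery and Wright, 2001.) If $\xi$ is uniform on a convex body and $P\ne0$ is a polynomial of degree at most $q$, then for all $\alpha>0$,
$$\Pr\big\{|P(\xi)|\le\alpha(\mathbb E\,P(\xi)^2)^{1/2}\big\}\le Cq\,\alpha^{1/q},$$
where $C$ is an absolute constant.

The next two lemmas were used in the proof of Theorem 2.

**Lemma 3.** Let $Q$ be a planar convex body of area one with $0$ in its interior. Suppose that it meets the horizontal axis in $[-c_-,c_+]$ and has area $\theta\le1/2$ above that axis. Put $\Delta=|c_+^2-c_-^2|/(c_+^2+c_-^2)$. Then some halfplane bounded by a line through $0$ cuts area at most $(1-\Delta^2/64)\theta$ from $Q$.

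*Proof.* Linear maps preserve ratios of areas and ratios of lengths along a line. We may thus drop the area normalization and assume that the chord is $[-1,c]$, with $c\le1$, and that $(0,1)$ is a highest point of $Q$.

The horizontal width of $Q$ is a concave function of height and is at most 2 at height zero. If it exceeded 4 above the axis, the upper area would exceed 2 and the lower area would be at most 1. This contradicts $\theta\le1/2$, so the upper area is at most 4.

Replace $\{t>0\}$ by $\{t+\lambda s>0\}$, where $\lambda=(1-c^2)/4$. Since $Q$ contains the triangle with vertices $(-1,0),(0,0),(0,1)$, the area lost is at least $\lambda/(2+2\lambda)$. Points of $Q$ below the axis satisfy $s\le c(1-t)$, so the area gained is at most $c^2\lambda/(2-2\lambda)$. The net decrease is at least
$$\frac\lambda2(1-c^2-2\lambda)=\frac{(1-c^2)^2}{16}\ge\frac{\Delta^2}{16}.$$
Dividing by the upper area proves the claim. ∎

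**Lemma 4.** Let $A\subset\mathbb R^k$ be a convex body and $0<\rho\le1$. There is a set of volume at most $(3k^2/\rho)^k|A|$ containing every convex body $B$ with $|B|=|A|$ and $|A\cap B|\ge\rho|A|$.

*Proof.* By John's theorem, we may assume that $A$ lies between the balls of radii 1 and $k$ centred at $0$. Let $w\in B$ with $\|w\|>k$. Some section of $A\cap B$ orthogonal to $w$ has $(k-1)$-dimensional volume at least $\rho|A|/(2k)$. The cone over this section with apex $w$ lies in $B$, so
$$(\|w\|-k)\,\frac{\rho|A|}{2k^2}\le|A|.$$
Thus $B$ lies in the ball of radius $3k^2/\rho$, whose volume is at most $(3k^2/\rho)^k|A|$. ∎

## References

Ball, K. (1988). Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.*, 88.

Bárány, I. and Larman, D. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35.

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36.

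Bobkov, S. (2010). Convex bodies and norms associated to convex measures. *Probab. Theory Related Fields*, 147.

Borell, C. (1975). Convex set functions in $d$-space. *Period. Math. Hungar.*, 6.

Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22.

Calafiore, G. (2026). Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8.

Fabiani, F., Margellos, K. and Goulart, P. (2022). Probabilistic feasibility guarantees for solution sets to uncertain variational inequalities. *Automatica*. arXiv:2005.09420.

Grammatico, S., Zhang, X., Margellos, K., Goulart, P. and Lygeros, J. (2016). A scenario approach for non-convex control design. *IEEE Trans. Automat. Control*, 61.

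Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10.

Henrion, R. and Strugarek, C. (2008). Convexity of chance constraints with independent random variables. *Comput. Optim. Appl.*, 41.

Kataoka, S. (1963). A stochastic programming model. *Econometrica*, 31.

Lagoa, C., Li, X. and Sznaier, M. (2005). Probabilistically constrained linear programs and risk-adjusted controller design. *SIAM J. Optim.*, 15.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30.

Meyer, M. and Reisner, S. (1991). A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. *Geom. Dedicata*, 37.

Nagy, S., Schütt, C. and Werner, E. (2019). Halfspace depth and floating body. *Stat. Surv.*, 13.

Nemirovski, A. and Shapiro, A. (2006). Convex approximations of chance constrained programs. *SIAM J. Optim.*, 17.

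Pantazis, G., Fele, F. and Margellos, K. (2020). A posteriori probabilistic feasibility guarantees for Nash equilibria in uncertain multi-agent games. arXiv:2003.11307.

Pantazis, G., Fele, F. and Margellos, K. (2024). A priori data-driven robustness guarantees on strategic deviations from generalised Nash equilibria. *Automatica*. arXiv:2304.05308.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34.

Rosen, J. (1965). Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica*, 33.

Schneider, R. and Weil, W. (2008). *Stochastic and Integral Geometry*. Springer.

van Ackooij, W. and Malick, J. (2019). Eventual convexity of probability constraints with elliptical distributions. *Math. Program.*, 175.
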